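# Robust Consensus under Relative State Constraints and Uncertainties: An Exact Condition for Network-Independent Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when identical linear agents $(A,B)$ on connected undirected graphs can reach consensus while every relative state obeys a network-independent bound. The controllers do not communicate, and their relative measurements carry time-varying, componentwise sector-bounded errors and bounded additive noise. We require an exponential input-to-state estimate for the largest relative state, with the same constants on all graphs. Let $C$ select the state components whose sector excludes the zero slope. If $A$ is not Hurwitz, the requirement can be met if and only if $(A,B)$ is stabilizable, $(C,A)$ is detectable and $CB\neq0$. Our protocol uses a common clock and a bound $D$ on the graph diameter. Its inputs are of order $D$, which is optimal. When all slopes are positive, a static Lipschitz protocol suffices for all stabilizable agents with narrow enough sectors, and for strict-feedback agents with sectors of any width. In contrast, for single integrators with mismatched sensor gains, summing a continuous, odd, monotone coupling over the neighbors forces an overshoot proportional to the diameter on a family of trees.

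## I. Introduction

The members of a multi-agent system (MAS) often perceive each other only through relative sensors, which have a finite range and an uncertain gain. A consensus controller must then converge despite the sensor errors, and keep each true relative state within range during the transient. In a large MAS, the second guarantee is useful only if the required safety margin does not grow with the network.

Nguyen, Narikiyo and Kawanishi [1] modeled both effects by sector-bounded nonlinearities on the edges, and derived a sufficient LMI condition for consensus of general linear agents. In their model, a constraint limits the exchanged signal. For the true relative states, their Lyapunov function gives a bound that grows like the square root of the number of edges. Sector-bounded couplings of integrators were analyzed in [2], and saturated interconnections of fully actuated agents in [3].

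Another line of work constrains the true relative states by edge potentials [4], by barrier functions for systems in feedback form [5], or by edge-wise funnels for agents of relative degree one [6]. These designs use exact relative measurements. Size-independent input-to-state estimates were formalized in [7]. Known obstructions to scalability concern fixed linear gains [8] and digital controllers in vehicle chains [9].

The closest results with adversarial measurement errors come from gradient clock synchronization [10], [11]. There the agents are scalar integrators with bounded rates and additive errors, and the optimal offset between neighbors is logarithmic in the diameter. We borrow from that work the use of discrete thresholds and of potentials of the form $\max_{i,k}(s_i-s_k-\mu\,\mathrm{dist}(i,k))$. Steering an output to a value at which its sensor can be trusted is an idea of Kreisselmeier [12]. The root separation used in Corollary 1 goes back to Levin [13].

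This paper treats the constraints and the uncertainties of [1] simultaneously. Our main contribution is a *necessary and sufficient condition* for network-independent bounds, valid for all linear agents and all sectors (Theorem 2). Besides stabilizability and detectability, it asks that the input act directly on at least one reliably measured component. Second, we give an explicit *static protocol* whose design condition involves only one agent (Theorem 1). Third, we show that the usual *sum of edge terms* fails already for single integrators (Theorem 3).

Throughout, $\|\cdot\|$ is the Euclidean norm or its induced norm, and $\mathbf e_k$ is the $k$th unit vector. The letter $c$ denotes positive constants that may change between lines. They never depend on the graph, the trajectory or the gain $g$ introduced below. Differential inequalities hold almost everywhere.

## II. Problem Description

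Consider $N\ge2$ agents
$$\dot x_i=Ax_i+Bu_i+d_i,\qquad x_i\in\mathbb R^n,\quad u_i\in\mathbb R^m,\tag{1}$$
with disturbances $d_i$, placed on a graph $\mathcal G$. Let $\mathcal N_i$ be the set of neighbors of $i$, and put
$$z_{ij}=x_i-x_j,\qquad Z(t)=\max_i\max_{j\in\mathcal N_i}\|z_{ij}(t)\|.$$

- **Relative-state uncertainties:** For each $j\in\mathcal N_i$, agent $i$ receives a vector $y_{ij}$ with components
$$y_{ij,k}=\alpha_{ij,k}(t)\,z_{ij,k}+\eta_{ij,k}(t),\qquad \sigma_{k,1}\le\alpha_{ij,k}(t)\le\sigma_{k,2}.\tag{2}$$
Only the slopes $\sigma_{k,1}\le\sigma_{k,2}$ are known.

This includes the static sector nonlinearities of [1]. It also allows time variation, and different errors at the two ends of an edge. We assume the following.

- **A1:** $\mathcal G$ is a connected undirected graph of diameter at most $D$.
- **A2:** The signals $\alpha,\eta,d$ are measurable and locally bounded. On every edge, $\|\eta_{ij}\|\le\nu$ and $\|d_i-d_j\|\le\nu$, where $\nu\ge0$ is unknown.

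Call component $k$ *reliable* if $0\notin[\sigma_{k,1},\sigma_{k,2}]$. Let $\mathcal J$ be the set of reliable components, and let $C$ have the rows $\mathbf e_k^T$, $k\in\mathcal J$. After changing the signs of some measurements, we may assume $\sigma_{k,1}>0$ on $\mathcal J$. Write $\kappa_k=\sigma_{k,2}/\sigma_{k,1}$ and $\kappa=\max_{k\in\mathcal J}\kappa_k$.

**Definition 1.** A *distributed protocol* assigns to each agent $i$ a causal map from locally bounded measurements $(y_{ij})_{j\in\mathcal N_i}$ to a locally integrable input $u_i$. A *trajectory* is any solution of (1), (2) and the protocol, on a finite or infinite interval starting at $0$. For constant $\alpha$ and $\eta=d=0$, we require that a trajectory on $[0,\infty)$ exist from every initial state.

- **Scalable robust consensus:** Find $\Gamma,\gamma>0$ such that every connected undirected graph admits a distributed protocol all of whose trajectories satisfy
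$$Z(t)\le\Gamma\big(e^{-\gamma t}Z(0)+\nu\big).\tag{3}$$

For $\nu=0$, (3) gives global exponential consensus. It also enforces a constraint $\|z_{ij}\|\le\rho$ whenever $\Gamma(Z(0)+\nu)<\rho$. This remains true if (2) is valid only within the range $\rho$, as one sees by applying (3) up to the first exit time.

Our protocols will also satisfy
$$\|u_i(t)\|\le\Gamma D\big(e^{-\gamma t}Z(0)+\nu\big).\tag{4}$$
To prove (3) and (4), it suffices to find graph-independent constants $T_0,\varepsilon,\Gamma_0>0$ with the following property.

- **(P)** Let $t_0$ be a multiple of $T_0$, and let $M>0$ satisfy $Z(t_0)\le M$ and $\nu\le\varepsilon M$. Then $Z\le\Gamma_0M$ and $\|u_i\|\le\Gamma_0DM$ on $[t_0,t_0+T_0]$, and $Z(t_0+T_0)\le M/2$.

Indeed, (P) gives $Z(pT_0)\le2^{-p}Z(0)+\nu/\varepsilon$ by induction on $p$.

## III. Consensus Analysis and Design under Relative-State Constraints and Uncertainties

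### A. A Max-Type Protocol and Its Edge Estimates

Let $H\in\mathbb R^{m\times n}$ satisfy $HB=I_m$ and have zero columns outside $\mathcal J$. Let $\mathcal H$ be the set of matrices obtained by multiplying each entry $H_{lk}$, $k\in\mathcal J$, by its own factor in $[1/\kappa_k,\kappa_k]$. In this subsection we assume:

- **H1:** There is $a\in(0,1]$ such that, for all $\tilde H\in\mathcal H$, the matrix $\tilde HB$ has diagonal entries at least $a$ and off-diagonal absolute row sums at most $a^2/400$.

For $m=1$, H1 only says that $\tilde HB>0$ on $\mathcal H$.

Put $R=80/a$, and call the numbers $\lambda=R^p$, $p\in\mathbb Z$, *levels*. Define a continuous staircase $Q$ by
$$Q(r)=0\quad(r\le0),\qquad Q(r)=\lambda\quad(2\lambda/R\le r\le\lambda),$$
with linear interpolation on each $[\lambda,2\lambda]$. It is nondecreasing and globally Lipschitz, and $r\le Q(r)\le R|r|$. The protocol is
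$$u_{i,l}=-g\,Q(m_{i,l}),\qquad m_{i,l}=\max_{j\in\mathcal N_i}\ell_l(y_{ij}),\qquad l=1,\dots,m,\tag{5}$$
where $g>0$ and
$$\ell_l(y)=\sum_{k\in\mathcal J}\min\Big\{\frac{H_{lk}y_k}{\sigma_{k,1}},\frac{H_{lk}y_k}{\sigma_{k,2}}\Big\}.$$
Every admissible gain satisfies $1/\kappa_k\le\alpha/\sigma_{k,2}\le1\le\alpha/\sigma_{k,1}\le\kappa_k$. Hence
$$\min_{\tilde H\in\mathcal H}(\tilde Hz_{ij})_l-c\nu\ \le\ \ell_l(y_{ij})\ \le\ (Hz_{ij})_l+c\nu.\tag{6}$$

The flat parts of $Q$ make agents with different sensor errors apply exactly the same input. The following scalar lemma exploits this.

**Lemma 1.** Let $\mu,F,v,\tau>0$ with $F\tau\le\mu$. Let absolutely continuous scalars obey $\dot s_i=f_i-v_i$ on $[0,\tau]$, with $|f_i-f_j|\le F$ on every edge. Put $\Delta_i=\max_{j\in\mathcal N_i}(s_i-s_j)$ and $\Delta=\max_i\Delta_i$. Suppose that
$$\Delta_i\ge\mu\ \Rightarrow\ v_i\ge v,\qquad\qquad\Delta_i\le4\mu\ \Rightarrow\ v_i\le v.\tag{7}$$

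(i) If $\Delta(0)\le\mu$, then $\Delta(t)\le\mu+Ft$ on $[0,\tau]$.

(ii) If $4DF\le v$, and $v_i\le v/4$ whenever $\Delta_i\le0$, then $\Delta(t)\le\mu+Ft$ for $4D\Delta(0)/v\le t\le\tau$.

*Proof.* We prove (ii) first. Set $\mu_t=\mu+Ft\in[\mu,2\mu]$, $\phi=\min_is_i$, and $r_{ik}=s_i-\mu_t\,\mathrm{dist}(i,k)$. Define
$$Y=\max_{i,k}\Big[r_{ik}-s_k+\min\big\{0,\ r_{ik}-\phi+vt/2-2D\Delta(0)\big\}\Big].$$
The initial values $s_i(0)$ differ by at most $D\Delta(0)$, so $Y(0)\le0$.

Suppose that $Y(t)>0$, and let $(i,k)$ attain the maximum. Then $i\ne k$. The bracket is increasing in $r_{ik}$, with slope $1$ or $2$. Comparing with $(i',k)$, where $i'$ is the next vertex on a shortest path from $i$ to $k$, gives $s_i-s_{i'}\ge\mu_t$. Comparing with $(i,k')$, for any $k'\in\mathcal N_k$, gives $s_k-s_{k'}\le2\mu_t$. By (7), $v_i\ge v\ge v_k$.

Since $f_i-f_k\le F\,\mathrm{dist}(i,k)$, we obtain $\frac{d}{dt}(r_{ik}-s_k)\le0$. An agent $j$ attaining $\phi$ has $\Delta_j\le0$, so
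$$\tfrac{d}{dt}\big(r_{ik}-\phi+vt/2\big)\le DF-v+v/4+v/2\le0.$$
Almost everywhere, the derivative of a finite maximum or minimum equals that of each active term. Thus $\dot Y\le0$ wherever $Y>0$, and therefore $Y\le0$ on $[0,\tau]$.

Now suppose that an edge has $s_i-s_k>\mu_t$ at some $t\ge4D\Delta(0)/v$. Then $r_{ik}>s_k\ge\phi$, so the inner minimum vanishes and $Y(t)>0$. This is a contradiction.

For (i), delete the inner minimum from $Y$. Then $Y(0)\le0$ by hypothesis, and the same argument applies. ∎

Next, decompose each relative state as $z_{ij}=\zeta_{ij}+Bs_{ij}$, where $s_{ij}=Hz_{ij}$ and $\zeta_{ij}\in\ker H$. Then
$$\dot\zeta_{ij}=(I-BH)(Az_{ij}+d_i-d_j).\tag{8}$$
With maxima taken over the edges, put
$$S=\max\|s_{ij}\|_\infty,\qquad W=\max\|\zeta_{ij}\|+\nu.$$

**Lemma 2.** Under H1 there are graph-independent $g_1\ge1$ and $\gamma_1>0$ such that, for $g\ge g_1D$, every trajectory of (5) satisfies
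$$S(t)\le c\Big(e^{-\gamma_1(t-t_0)}S(t_0)+\sup_{[t_0,t]}W\Big),\qquad t\ge t_0.$$

*Proof.* By (6) and H1, there is $c_0>0$ such that
$$\begin{aligned}\ell_l(y_{ij})&\le s_{ij,l}+c_0W,\\ \ell_l(y_{ij})&\ge as_{ij,l}-a^2S/400-c_0W\quad\text{if }s_{ij,l}\ge0.\end{aligned}$$
Fix a level $\lambda$ and put $\lambda'=\lambda/R$. Suppose that $S(t_0)\le\lambda/5$, and that $c_0W\le\lambda'/R$ on the interval considered. As long as $S\le\lambda/4$, we have $a^2S/400\le a\lambda'/20$. Hence
$$\begin{aligned}\ell_l(y_{ij})&\le s_{ij,l}+\lambda'/R,\\ \ell_l(y_{ij})&\ge as_{ij,l}-3a\lambda'/40\quad\text{if }s_{ij,l}\ge0.\end{aligned}\tag{9}$$

For each $l$, apply Lemma 1 to $s_i=(Hx_i)_l$, with $v_i=gQ(m_{i,l})$ and $f_i=(HAx_i+Hd_i)_l$. We may take $F=c_1\lambda$ for a constant $c_1\ge1$. Set $\tau=1/(10Rc_1)$, so that $F\tau=\lambda'/10$, and set $g_1=R/\tau$. Since $2/R=a/40$, the bounds (9) imply (7) for both pairs
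$$(\mu,v)=(\lambda/5,\ g\lambda)\qquad\text{and}\qquad(\mu,v)=(\lambda'/10,\ g\lambda').$$

Part (i) with the first pair gives $S\le\lambda/5+\lambda'/10<\lambda/4$. By continuity, $S\le\lambda/4$ therefore persists up to $t_0+\tau$.

For the second pair, $\Delta_i\le0$ implies $v_i\le g\lambda'/R\le v/4$. Moreover, $g\ge g_1D$ implies $4DF\le v$ and $4D(\lambda/5)/v\le\tau$. Part (ii) then gives $S(t_0+\tau)\le\lambda'/5$.

Finally, fix $t$ and any $\bar W>\sup_{[t_0,t]}W$. Let $\lambda_*$ be the least level not below $c_0R^2\bar W$, and $\lambda_0$ the least level not below $\max\{5S(t_0),\lambda_*\}$. Apply the preceding step successively with $\lambda_p=\max\{R^{-p}\lambda_0,\lambda_*\}$. This yields $S(t)\le\lambda_p/4$ for $p=\lfloor(t-t_0)/\tau\rfloor$. Since $\lambda_*\le c\bar W$ and $\lambda_0\le5RS(t_0)+\lambda_*$, the claim follows with $\gamma_1=(\ln R)/\tau$. ∎

**Lemma 3.** Let $g\ge D$. For each trajectory of (5) and each edge, there is a measurable $\tilde H(\cdot)$ with values in $\mathcal H$ such that, for all $t\ge t_0$,
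$$\int_{t_0}^t\|\tilde Hz_{ij}\|\le c\,\frac Dg\,(1+t-t_0)\sup_{[t_0,t]}Z+c\,(t-t_0)\,\nu.\tag{10}$$

*Proof.* The set $\{(\tilde Hz_{ij})_l:\tilde H\in\mathcal H\}$ is an interval. Apply (6) to both $y_{ij}$ and $y_{ji}$. The point of this interval nearest to zero then has modulus at most $Q(m_{i,l})+Q(m_{j,l})+c\nu$.

The endpoints are attained by two rows that depend only on the sign pattern of $z_{ij}$. A measurable convex combination of these rows attains the nearest point. Choose each row of $\tilde H$ in this way.

It remains to integrate $Q(m_{i,l})$. The function $w=(Hx_i)_l-\min_k(Hx_k)_l$ lies in $[0,DS]$. A minimizing agent $k$ has $m_{k,l}\le c\nu$ by (6), so
$$\dot w\le cD(Z+\nu)-gQ(m_{i,l})+cg\nu.$$
Integrating and dividing by $g$ bounds $\int_{t_0}^tQ(m_{i,l})$ by the right side of (10). The same holds for $j$. ∎

### B. Static Controller Synthesis

The lemmas reduce the network problem to the following condition on one agent.

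- **H2:** The system on $\ker H$ given by
$$\dot\zeta=(I-BH)A\big(I-B(\tilde HB)^{-1}\tilde H\big)\zeta\tag{11}$$
is exponentially stable, uniformly over measurable $\tilde H(t)\in\mathcal H$.

The inverse in (11) exists and is uniformly bounded by H1. System (11) describes the motion under the condition $\tilde H(t)z=0$.

**Theorem 1.** Under H1 and H2, there is a graph-independent $g_0$ such that the static protocol (5) with $g=g_0D$ achieves scalable robust consensus and satisfies (4).

*Proof.* We verify (P) with $g=D/\varepsilon$, where $T_0\ge1$ and $\varepsilon\le1/g_1$ are chosen below. For a given edge, take $\tilde H$ from Lemma 3. Substituting
$$s_{ij}=(\tilde HB)^{-1}(\tilde Hz_{ij}-\tilde H\zeta_{ij})$$
into (8) shows that $\zeta_{ij}$ obeys (11) with an additive input of norm at most $c(\|\tilde Hz_{ij}\|+\nu)$.

Let $\gamma_0$ be the decay rate in H2, and write $\bar Z=\sup_{[t_0,t]}Z$. For $t\le t_0+T_0$, variation of constants and (10) give
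$$W(t)\le ce^{-\gamma_0(t-t_0)}M+c\,\varepsilon T_0(\bar Z+M),\tag{12}$$
with $c$ independent of $T_0$ and $\varepsilon$. Since $Z\le c(S+W)$, Lemma 2 yields
$$\bar Z\le cM+c\,\varepsilon T_0(\bar Z+M).$$
Thus $\bar Z\le cM$ once $\varepsilon T_0$ is small.

Applying Lemma 2 on the second half of the interval, together with (12), now gives
$$Z(t_0+T_0)\le c\big(e^{-\gamma_0T_0/2}+e^{-\gamma_1T_0/2}+\varepsilon T_0\big)M.$$
Choose $T_0$ large and then $\varepsilon$ small, so that this is at most $M/2$. The input bound follows from $\|u_i\|\le cg(Z+\nu)$. Since (5) is globally Lipschitz, the trajectories required in Definition 1 exist. ∎

**Corollary 1.** Suppose that all components are reliable. A static protocol achieves scalable robust consensus in each of the following cases.

(i) $(A,B)$ is stabilizable and $\kappa\le\kappa_0$, for some $\kappa_0>1$ depending only on $(A,B)$.

(ii) $\kappa$ is arbitrary and the agent is in strict-feedback form. That is, the state consists of blocks $z^0,\dots,z^r\in\mathbb R^m$, with $A_{k,k+1}=I_m$, $A_{kl}=0$ for $l>k+1$, and $B=[0\ \cdots\ 0\ I_m]^T$.

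*Proof.* (i) If $B=0$, take $u=0$. Otherwise, discard dependent columns of $B$. Choose $K$ and $P\succ0$ with $(A+BK)^TP+P(A+BK)\prec0$, and put $H=(B^TPB)^{-1}B^TP$.

On $\ker H$ we have $B^TP\zeta=0$. For $\tilde H=H$, the derivative of $\zeta^TP\zeta$ along (11) is therefore $2\zeta^TP(A+BK)\zeta$, which is negative definite. Both this property and H1 with $a=1/2$ persist for $\tilde H$ near $H$.

(ii) Put $\Lambda=2\kappa^2+2$, and let $H$ have the blocks $\Lambda^{r^2-k^2}\omega^{r-k}I_m$ for $k=0,\dots,r$. Here $\omega$ is a large constant. Each $\tilde HB$ is diagonal, so H1 holds with $a=1/\kappa$. If $r=0$, H2 is vacuous.

Otherwise, use the coordinates $\omega^{-k}z^k$, $k<r$, on $\ker H$, and the time $\omega t$. Up to a linear perturbation of size $O(1/\omega)$, (11) splits into $m$ scalar equations $p_t(\partial)\xi=0$. Here $\partial$ is the time derivative, and
$$p_t(X)=\sum_{k=0}^r\frac{\theta_k(t)}{\theta_r(t)}\Lambda^{r^2-k^2}X^k,\qquad\theta_k(t)\in[1/\kappa,\kappa].$$

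Let $\beta_l=\Lambda^{2l}$ for $l=1,\dots,r$. At $X=-\beta_l$, the modulus of the $k$th term is proportional to $\theta_k\Lambda^{-(k-l)^2}$. The term $k=l$ exceeds all the others combined, because $2\kappa/(\Lambda-1)<1/\kappa$. Hence $p_t(-\beta_l)$ has the sign $(-1)^l$.

Put $q=\prod_l(X+\beta_l)$ and $q_l=q/(X+\beta_l)$. Lagrange interpolation gives
$$q-p_t=\sum_lw_l(t)\beta_lq_l,\qquad w_l(t)=-\frac{p_t(-\beta_l)}{\beta_lq_l(-\beta_l)}>0.$$
Evaluating at $X=0$ shows that $\sum_lw_l=1-p_t(0)/q(0)\le1-\delta$ for a fixed $\delta>0$. The quantities $\chi_l=\beta_lq_l(\partial)\xi$ are linear coordinates, and they satisfy
$$\dot\chi_l=\beta_l\Big(-\chi_l+\sum_jw_j\chi_j\Big).$$
Thus $\max_l|\chi_l|$ decays at rate at least $\delta\beta_1$. For large $\omega$, exponential decay survives the perturbation, so H2 holds. ∎

*Remark 1.* For $m=1$, the matrix in (11) lies in the convex hull of its values at the vertices of $\mathcal H$. For a given $H$, a common quadratic Lyapunov function at these vertices is therefore an LMI certificate for H2. Unlike the LMI in [1], it contains no Laplacian eigenvalues.

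### C. The Exact Solvability Condition

If $A$ is Hurwitz, then $u=0$ solves the problem. The main theorem settles all other cases.

**Theorem 2.** Suppose that $A$ is not Hurwitz. Scalable robust consensus is achievable if and only if
$$(A,B)\text{ is stabilizable},\qquad(C,A)\text{ is detectable},\qquad CB\ne0.\tag{13}$$
Under (13), it is achieved by a periodic protocol with memory that is identical for all agents, depends on the graph only through $D$, and satisfies (4).

Conversely, any protocol satisfying (3) on a graph of diameter $D$ has a trajectory with $Z(0)\le1$ and $\nu=0$ on which some input has amplitude at least $cD$. Here $c$ depends only on $A,B,\Gamma,\gamma$.

*Proof.* Let $\mathcal R$ be the controllable subspace of $(A,B)$, and $\Pi$ the orthogonal projector onto it. Stabilizability is equivalent to $(I-\Pi)e^{At}\to0$.

**Necessity.** Take two agents with $\eta=d=0$. Give them the constant gains $\sigma_{k,1}$ on $\mathcal J$ and $0$ elsewhere. Since $(I-\Pi)z_{12}(t)=(I-\Pi)e^{At}z_{12}(0)$, estimate (3) implies stabilizability.

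A trajectory starting from zero has $Z\equiv0$ by (3). If $v$ is unobservable for $(C,A)$, adding $e^{At}v$ to $x_1$ changes no measurement and gives another trajectory. Thus $e^{At}v\to0$, which is detectability.

Now suppose that $CB=0$. Choose $T,\nu>0$ with $\Gamma(e^{-\gamma T}+\nu)\le1/2$. Since $A$ is not Hurwitz, there is a unit vector $v$ with $\|e^{AT}v\|\ge1$.

Consider a path, with $d=0$ and $Z(0)\le1$, and put $h=T/p$ for an integer $p$. Feed the protocol the held measurements
$$y_{ij,k}(t)=\sigma_{k,1}z_{ij,k}(qh),\qquad qh\le t<(q+1)h,\quad k\in\mathcal J,$$
and zero in the other components. Causality determines the resulting motion, interval by interval.

We claim that this motion is a trajectory if $p$ is large. Because $CB=0$, we have $\frac d{dt}Cz_{ij}=CAz_{ij}$ whatever the inputs are. As long as $Z\le\Gamma(1+\nu)+1$, the holding error is therefore at most $ch$. Fix $p$, independently of the path, so that $ch\le\nu$. Then (2) and A2 hold up to the first time that $Z$ reaches $\Gamma(1+\nu)+1$. By (3) there is no such time, which proves the claim.

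By induction on $q$, the input of an agent on $[0,qh]$ depends only on the initial relative states of the $q$ nearest edges on each side. Let the path have $L>4p$ edges, all oriented in the same direction. Start the first $p$ and the last $p$ edges at $0$. Start all other edges at $v$ in one experiment, and at $-v$ in another.

Each end agent applies the same input on $[0,T]$ in both experiments. The end-to-end relative states at time $T$ consequently differ by $2(L-2p)e^{AT}v$, whose norm exceeds $L$. By (3), each of them has norm at most $L/2$. This contradiction proves $CB\ne0$.

**Input lower bound.** Take $T$ and $v$ as above, and agents $i_0,i_1$ at distance $D$. Put $x_i(0)=\mathrm{dist}(i,i_0)\,v$ and $\eta=d=0$. At time $T$, the free response of $x_{i_1}-x_{i_0}$ has norm at least $D$. By (3), the actual difference has norm at most $D/2$. Hence $\int_0^T\|u_{i_1}-u_{i_0}\|\ge cD$.

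**Sufficiency.** The agents will run (5) in short bursts and record their own displacements. This gives each agent a number, and the differences of these numbers estimate a relative component on all edges at once.

Since $CB\ne0$, there are $k_0\in\mathcal J$ and $b\in\operatorname{im}B$ with $b_{k_0}=1$. We verify (P) for a period made of finitely many operations, whose number is fixed before $\varepsilon$. Constants in $O(\cdot)$ may depend on this number, but not on $\varepsilon$ or the graph. Each operation will start and end with $Z=O(M)$. Time is counted from the start of the current operation.

*Step 1: Probing.* For $k\in\mathcal J$, define the row
$$H^k=\begin{cases}\mathbf e_k^T/b_k,&b_k\ne0,\\ \mathbf e_{k_0}^T-\mathbf e_k^T,&b_k=0.\end{cases}$$
It satisfies $H^kb=1$, and it satisfies H1 for the single-input pair $(A,b)$ with $a=1/\kappa$.

Run (5) for this pair and this row on $[0,\varepsilon]$, with $g=D/\varepsilon^2$. Agent $i$ records the integral $\delta_i(t)$ of its scalar input, and the mean $\bar\delta_i^{\,k}$ of $\delta_i$ over $[0,\varepsilon]$. It then applies the scalar input $-\delta_i(\varepsilon)/\varepsilon$ on $[\varepsilon,2\varepsilon]$.

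Let $\bar Z=\sup_{[0,\varepsilon]}Z$. For small $\varepsilon$, (8) and Lemma 2 give $\bar Z\le O(M)+c\varepsilon\bar Z$, so $\bar Z=O(M)$. Consequently,
$$z_{ij}(t)=z_{ij}(0)+b\big(\delta_i(t)-\delta_j(t)\big)+O(\varepsilon M),\qquad0\le t\le\varepsilon.\tag{14}$$
In particular, $\delta_i-\delta_j=O(M)$ on every edge. The return motion therefore also has $Z=O(M)$, and $z_{ij}(2\varepsilon)=z_{ij}(0)+O(\varepsilon M)$.

By Lemma 3, the mean of $|\tilde Hz_{ij}|$ over $[0,\varepsilon]$ is $O(\varepsilon M)$. Multiply (14) by $\tilde H/(\tilde Hb)$ and take the mean. This gives
$$\bar\delta_i^{\,k}-\bar\delta_j^{\,k}=O(\varepsilon M)+\begin{cases}-z_{ij,k}(0)/b_k,&b_k\ne0,\\ -z_{ij,k_0}(0)+\theta_{ij}z_{ij,k}(0),&b_k=0,\end{cases}$$
where $\theta_{ij}\in[\kappa^{-2},\kappa^2]$.

If $b_k\ne0$, put $q_i=-b_k\bar\delta_i^{\,k}$. Otherwise, probe with $H^{k_0}$ as well and put $q_i=\bar\delta_i^{\,k}-\bar\delta_i^{\,k_0}$. In both cases, on every edge,
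$$q_i-q_j=\theta_{ij}z_{ij,k}(0)+O(\varepsilon M),\qquad\theta_{ij}\in[\kappa^{-2},\kappa^2].\tag{15}$$

*Step 2: Shifting.* There is a bounded matrix function $U_\varepsilon$ such that
$$\int_0^\varepsilon e^{A(\varepsilon-t)}BU_\varepsilon(t)w\,dt=w\qquad\text{for all }w\in\mathcal R.$$
Suppose that the agents hold vectors $w_i\in\mathcal R$ with $w_i-w_j=O(M)$ on edges. The inputs $u_i=U_\varepsilon(t)w_i$ then give
$$z_{ij}(\varepsilon)=z_{ij}(0)+w_i-w_j+O(\varepsilon M).$$
We call this a *shift by $w_i$*. By linearity, $Z\le c_\varepsilon M$ during the shift, where $c_\varepsilon$ does not depend on the graph.

*Step 3: Removing the sector error.* Let $\mathcal J_0=\{k\in\mathcal J:\Pi\mathbf e_k\ne0\}$. For $k\in\mathcal J_0$, choose $w^k\in\mathcal R$ with $k$th entry $1$. Repeat the following round $p$ times: obtain $q_i$ from Step 1, then shift by $-\kappa^{-2}q_iw^k$. By (15), each round multiplies $z_{ij,k}$ by a factor in $[0,1-\kappa^{-4}]$, up to an error $O(\varepsilon M)$.

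Let $\hat x_{i,k}$ be the sum of the $p$ numbers $\kappa^{-2}q_i$. The total decrease of $z_{ij,k}$ equals $\hat x_{i,k}-\hat x_{j,k}+O(\varepsilon M)$. Writing $z_{ij}^-$ for the state before the first round, we obtain
$$|\hat x_{i,k}-\hat x_{j,k}-z^-_{ij,k}|\le(1-\kappa^{-4})^p|z^-_{ij,k}|+O(\varepsilon M).\tag{16}$$
A last shift by $\hat x_{i,k}w^k$ restores $z_{ij}^-$ up to $O(\varepsilon M)$.

*Step 4: One period.* Let $C_0$ select the components in $\mathcal J_0$. The pair $(C_0,A)$ is detectable. Indeed, by stabilizability, every eigenvector of $A$ whose eigenvalue has nonnegative real part lies in the complexification of $\mathcal R$. The components in $\mathcal J\setminus\mathcal J_0$ vanish on that space.

Let $\Pi'$ be the orthogonal projector onto the unobservable subspace of $(C_0,A)$. This subspace is the common kernel of finitely many matrices $C_0e^{At_l}$ with $t_l\in[0,1]$. Hence
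$$I-\Pi'=\sum_lG_lC_0e^{At_l}$$
for suitable matrices $G_l$. Choose $T>1$ so large that
$$E_T:=(I-\Pi)e^{AT}+\Pi e^{AT}\Pi'$$
has norm at most $1/8$. This is possible by stabilizability and detectability.

In each period, the agents apply zero input for a total time $T$. When $t_l$ of this time has elapsed, they interrupt it and perform Step 3 for all $k\in\mathcal J_0$, obtaining vectors $\hat x_i^{\,l}$. At the end they shift by
$$-\Pi e^{AT}\sum_lG_l\hat x_i^{\,l}$$
and clear their memories.

Let $z_{ij}^0$ be the relative state at the start of the period. At the $l$th interruption, the relative state is $e^{At_l}z^0_{ij}+O(\varepsilon M)$. By (16), the final relative state differs from $E_Tz_{ij}^0$ by at most
$$(1-\kappa^{-4})^p\sum_l\|\Pi e^{AT}G_l\|\,\|e^{At_l}\|\,M+O(\varepsilon M).$$
Choose $p$ to make the first term at most $M/8$. Then choose $\varepsilon$ to make the second at most $M/4$. The period thus ends with $Z\le M/2$.

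With $\varepsilon$ now fixed, $Z\le cM$ throughout the period. The probing inputs are at most $cgM\le cDM$. All stored numbers and all other inputs are fixed bounded linear functions of these inputs, so they obey the same bound. This proves (P). Each phase is either open loop or Lipschitz feedback, so the trajectories required in Definition 1 exist. ∎

*Remark 2.* The widths of the reliable sectors affect $\Gamma$ and $\gamma$, but not solvability. The necessity proof covers nonlinear protocols that know the whole graph. The condition $CB\ne0$ is forced by the additive noise in (2), however small it is. Without this condition, the noise limits information to one edge per fixed time step.

### D. Limitation of Protocols That Sum over the Edges

The controller in [1] adds one term for each neighbor. The next theorem shows that no odd monotone reshaping of these terms gives (3), even if it is time-varying and tuned to the graph.

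**Theorem 3.** Consider scalar agents $\dot x_i=u_i$, with $0<\sigma_1<\sigma_2$, $\kappa=\sigma_2/\sigma_1$ and $\nu=0$. Let $\mathcal G$ consist of two complete binary trees with $L\ge2$ levels, joined at their roots, so that its diameter is $D=2L-1$. There are constant gains $\alpha_{ij}\in\{\sigma_1,\sigma_2\}$ and an initial state with $Z(0)=1$ for which the following holds. Every protocol
$$u_i=-\sum_{j\in\mathcal N_i}\psi(t,y_{ij}),$$
with $\psi$ continuous and with $\psi(t,\cdot)$ odd and nondecreasing, has a trajectory that either fails to reach consensus or satisfies
$$\sup_tZ(t)\ge\frac{(\kappa-1)^2}{2\kappa(\kappa+1)}\,(D-1).\tag{17}$$

*Proof.* Each agent measures its children with gain $\sigma_2$, and its remaining neighbor with gain $\sigma_1$. Start level $k$ of the two trees at $\pm(k-\frac12)$. There is a symmetric trajectory $\pm\xi_k(t)$ with
$$\dot\xi_k=2\psi\big(t,\sigma_2(\xi_{k+1}-\xi_k)\big)-\psi\big(t,\sigma_1(\xi_k-\xi_{k-1})\big).$$
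Here $\xi_0=-\xi_1$, and the first term is absent for $k=L$. The trajectory exists for all time because $\max_k|\xi_k|$ cannot increase.

Suppose that it reaches consensus, so that $\xi_L\to0$. Put $P=\sup_tZ\ge1$. We may assume $P\le\kappa^{L-1}$, since otherwise (17) follows from $\kappa^{L-1}\ge(\kappa-1)(L-1)$. Let $V(t)=\int_0^t\psi(t',\sigma_1)\,dt'$.

For $\beta\in\{1,1/\kappa\}$, define
$$\mu_k=\max\{\beta,P\kappa^{-k}\},\qquad w_k=\sum_{j=1}^{k-1}\mu_j,\qquad Y_\beta=\min_{1\le k\le L}(\xi_k-w_k).$$
A minimizing index satisfies $\xi_k-\xi_{k-1}\le\mu_{k-1}$; for $k=1$ this holds because $\mu_0=P$. If $k<L$, it also satisfies $\xi_{k+1}-\xi_k\ge\mu_k$. Since $\sigma_1\mu_{k-1}\le\sigma_2\mu_k$, such an index has
$$\dot\xi_k\ge\psi(t,\sigma_2\mu_k)\ge\dot V.\tag{18}$$

First take $\beta=1$. Then $\mu_{L-1}=1$, so $\dot\xi_L\ge-\dot V$ when $L$ is minimizing. Together with (18), this gives $\dot Y_1\ge-\dot V$. Initially the minimum is attained at $k=L$, and hence
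$$\xi_L(t)\ge L-\tfrac12-V(t).$$
Since $\xi_L\to0$, the function $V$ reaches $V_*=(1-1/\kappa)(L-1)/2$ at some time $t_*$.

Next take $\beta=1/\kappa$, and put $Y_*=\frac12-P/(\kappa-1)$. From $w_k\le(k-1)/\kappa+P/(\kappa-1)$ we get $Y_\beta(0)\ge Y_*$. For $t\le t_*$ we also get
$$\xi_L-w_L\ge Y_*+2V_*-V\ge Y_*+V.$$
Whenever $Y_\beta-V<Y_*$, the minimizing index is thus below $L$, and $Y_\beta-V$ is nondecreasing by (18). Therefore $Y_\beta-V\ge Y_*$ on $[0,t_*]$. In particular,
$$P/2\ge\xi_1(t_*)\ge V_*-P/(\kappa-1),$$
which rearranges to (17). ∎

*Remark 3.* These protocols never enlarge the range of the states, so $Z(t)\le DZ(0)$ always holds. Theorem 3 shows that this trivial bound has the correct order. It uses different gains at the two ends of an edge, which (2) allows but the model of [1] does not.

## IV. Examples

### A. Mobile Robots

The robots in [1] reduce to $A=0$ and $B=I_2$. Suppose that the sensor gains lie in $[0.7,1.3]$. The choice $H=I_2$ satisfies H1 with $a=7/13$, and H2 is vacuous. Protocol (5) becomes
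$$u_{i,l}=-g_0D\,Q\Big(\max_{j\in\mathcal N_i}y_{ij,l}/1.3\Big).$$
By Theorem 1, one safety factor protects the sensing range on all graphs. In contrast, a convergent coordinatewise protocol of the type in Theorem 3 can stretch a link to at least $9(D-1)/130$ times the largest initial length.

### B. Oscillator Networks

Consider the oscillators of [1],
$$A=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix}.$$
If both components are reliable, take $H=[1\ \ 1]$. System (11) reduces to $\dot\zeta_1=-\theta(t)\zeta_1$ with $\theta\ge\kappa^{-2}$, so the static protocol works for sectors of any width.

If only the relative velocity is reliable, then $(C,A)$ is observable and $CB=1$. Theorem 2 then provides a periodic protocol. If only the relative position is reliable, $(C,A)$ is still observable, but $CB=0$. In that case no distributed protocol achieves scalable robust consensus.

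## V. Conclusion

For identical linear agents with non-Hurwitz $A$ on connected undirected graphs, the network-independent estimate (3) is achievable exactly under the three conditions (13). The required input amplitude is of the order of the diameter. When all slopes are positive, a static max-type protocol suffices for narrow sectors, and for sectors of any width if the agents are in strict-feedback form. The constants obtained here are not optimized. The smallest possible $\Gamma$, and the exact solvability condition for static protocols, remain open.
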